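# A Short Proof of the Worst-Case Guarantee for Penalty-based Label Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the guarantee of Jagabathula, Subramanian and Venkataraman for aggregating crowd labels in the presence of $k$ colluding adversaries. Let $d_1\ge d_2\ge\cdots$ be the degrees of the honest workers in an optimal semi-matching. Their theorem says that the adversaries can affect $d_1+\cdots+d_{k-1}$ tasks and never more than $d_1+\cdots+d_{2k}$. The upper bound drops to $d_1+\cdots+d_k$ if at most one adversary gives correct labels. We prove this smaller bound for all adversary strategies, as they conjectured. The proof consists of one path exchange and one double count, and uses no outside results.

## 1 Introduction

A crowdsourcing system must infer true labels from workers who may be lying in concert. Jagabathula, Subramanian and Venkataraman [1] proposed to charge each disputed task to one worker on each side of the dispute, spreading the charges as evenly as possible. The side whose worker has the smaller total charge is believed.

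Their main guarantee for this algorithm [1, Theorem 4] bounds the damage that unrestricted adversaries can do. Its lower bound is a direct construction, and the difficulty lies in its two upper bounds. Their proof uses a decomposition of bipartite graphs, Hall's theorem, an invariant of an iterative semi-matching algorithm, and a lemma on restrictions of optimal semi-matchings. It then treats separately the cases where zero, one or several adversaries give correct labels.

**Main results.** We replace that analysis with a single counting argument, which gives the stronger upper bound in every case (Theorem 1). This proves both upper bounds of [1, Theorem 4] and the conjecture stated after it. For the lower bound we keep the construction of [1]. That construction relies on an implicit convention about which optimal semi-matching is returned. We state the convention and show that the lower bound can fail without it (Proposition 2).

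**Additional Related Work:** The closest work is [1] and its journal version [2]. Our detailed comparison is with the proof in [1]; we have not checked the appendix of [2]. We know of no shorter proof and no earlier proof of the conjecture. Later work on arbitrary adversaries [5, 6] analyzes different algorithms.

Our ingredients are familiar. Shifting load along a path is the cost-reducing path argument of Harvey, Ladner, Lovász and Tamir [3]. Measuring the excess load above a threshold is standard in majorization; see Frank and Murota [4, Section 4.7]. Weighting edges by reciprocal degrees is a folklore way of verifying Hall's condition from degree inequalities. Our contribution is to combine them so that correct labels from adversaries need no separate treatment.

## 2 Model and reputation algorithm

**Notation.** Let $\mathcal T$ be a finite set of tasks with true labels in $\{-1,1\}$. In a bipartite graph between workers and items, a *semi-matching* assigns each item to one adjacent worker, who *holds* it. The *load*, or degree, $\ell(w)$ is the number of items that $w$ holds. A semi-matching is *optimal* if it minimizes the cost
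$$\sum_w \frac{\ell(w)(\ell(w)+1)}{2}.$$
Transferring one unit of load from $u$ to another worker $v$ changes the cost by $\ell(v)+1-\ell(u)$.

**Worker model.** The workers are divided into a set $H$ of honest workers and a set $A=\{a_1,\dots,a_k\}$ of adversaries, with $k\ge1$. The graph $\mathcal B_H$ joins each honest worker to the tasks she labels. As in [1, Theorem 4], honest labels are always correct, and $\mathcal B_H$ has a semi-matching, that is, every task has an honest label. The adversaries see the honest labels and may give any labels to any tasks.

Fix an optimal semi-matching $N:\mathcal T\to H$ of $\mathcal B_H$ and put $d(h)=|N^{-1}(h)|$. Number the honest workers so that the degrees $d_i=d(h_i)$ are nonincreasing, and set $d_i=0$ for $i>|H|$.

The *conflict set* $\mathcal T_{cs}$ consists of the tasks that receive both labels. Every other task keeps its unanimous label, which is correct.

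> **Algorithm 1: Hard penalty and penalty-based aggregation [1]**
>
> 1. Make two copies $t^+,t^-$ of each $t\in\mathcal T_{cs}$. Form the graph $\mathcal B^{cs}$ by joining $t^{\pm}$ to the workers who gave $t$ the label $\pm1$.
> 2. Compute an optimal semi-matching $M$ of $\mathcal B^{cs}$.
> 3. For each $t\in\mathcal T_{cs}$, output the sign of the copy whose holder has the smaller load. Output $0$ if the loads are equal.

The copy whose sign is the true label is the *true copy*, and the other is the *false copy*. A task is *affected* if its output differs from its true label, so a tie counts as affected.

**Choice of the optimum.** Step 2 may have several solutions. The lower-bound proof in [1, Appendix A.4] uses the following convention: when $\mathcal B^{cs}$ is the disjoint union of $\mathcal B_H$ and a graph on the adversaries, the solution returned on $\mathcal B_H$ is $N$. This holds for any deterministic solver applied to each connected component separately, with $N$ taken to be its output on the honest part. We use the same convention, for the lower bound only.

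## 3 Theoretical Results

**Theorem 1.** *For every true labeling of the tasks, Algorithm 1 has the following properties.*

1. *Some adversary strategy affects at least $\sum_{i=1}^{k-1}d_i$ tasks.*
2. *Every adversary strategy affects at most $\sum_{i=1}^{k}d_i$ tasks, whichever optimal $M$ is chosen.*

Part 1 is part 1 of [1, Theorem 4]. Part 2 contains parts 2(a) and 2(b), since it places no restriction on the adversaries and $\sum_{i\le k}d_i\le\sum_{i\le 2k}d_i$.

The idea of the upper bound is to let each worker spread one unit of weight evenly over the copies she holds. A task is affected exactly when its true copy weighs no more than its false copy. Only adversaries hold false copies, so the true copies of the affected tasks weigh at most $k$ in total. Optimality of $M$ then limits how many true copies fit within that budget. Full proofs are in Appendix A.

The upper bound is attained for every degree sequence. Give the honest workers disjoint sets of tasks, and let $a_i$ contradict all the labels of $h_i$ for $i\le\min(k,|H|)$. All $\sum_{i\le k}d_i$ of these tasks end in ties.

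The next statement is not used in proving Theorem 1. It shows that the lower bound, both here and in [1], needs a convention on the choice of the optimum.

**Proposition 2.** *Suppose that four honest workers all label the same nine tasks and that $k=2$, so that $\sum_{i<k}d_i=3$. For every adversary strategy, some optimal $M$ leaves at most two tasks affected.*

## 4 Conclusions

The worst-case number of tasks affected by $k$ adversaries lies between $\sum_{i<k}d_i$ and $\sum_{i\le k}d_i$, whether or not the adversaries mix correct labels with incorrect ones. The upper bound cannot be improved in terms of the degrees alone. Its proof uses only one consequence of optimality: no path can carry load from a worker to one whose load is smaller by at least two.

## A Proofs

### A.1 Proof of Theorem 1

**Lower bound (the strategy of [1]).** Whenever $N(t)=h_i$, adversary $a_{\min(i,k)}$ gives $t$ the wrong label. The adversaries give no other labels. Then $\mathcal B^{cs}$ is the disjoint union of $\mathcal B_H$, on the true copies, and a graph in which each false copy has exactly one neighbor. So $M$ agrees with $N$ on the true copies and is forced on the false ones. For each $h_i$ with $i<k$, both $h_i$ and $a_i$ have load $d_i$, and the $d_i$ tasks in $N^{-1}(h_i)$ end in ties.

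**Upper bound.** Put $\lambda=d_k$. If $\lambda=0$, the bound equals $|\mathcal T|$ and there is nothing to prove. Assume $\lambda\ge1$.

Fix any strategy and any optimal $M$, with loads $\ell$. For $t\in\mathcal T_{cs}$, let $p(t)$ hold the true copy and $q(t)$ the false copy. Then $q(t)$ is an adversary, while $p(t)$ may be any worker. The set of affected tasks is
$$S=\{t\in\mathcal T_{cs}:\ \ell(q(t))\le \ell(p(t))\}.$$
Each adversary $a$ holds at most $\ell(a)$ false copies, so
$$\sum_{t\in S}\frac1{\ell(p(t))}\ \le\ \sum_{t\in S}\frac1{\ell(q(t))}\ \le\ k. \tag{1}$$

*The exchange.* Draw an arc $p(t)\to N(t)$ for each $t\in\mathcal T_{cs}$. Let $R$ consist of the workers of load greater than $\lambda$ and all workers reachable from them. Then
$$\ell(w)\le\lambda\ \text{ for } w\notin R,\qquad \ell(w)\ge\lambda\ \text{ for } w\in R. \tag{2}$$
The first statement holds by definition. If the second failed, a simple directed path would lead from some $u$ with $\ell(u)\ge\lambda+1$ to some $v$ with $\ell(v)\le\lambda-1$. For each arc of the path, move the true copy of its task $t$ from $p(t)$ to $N(t)$. This is allowed because $N(t)$ labeled $t$ correctly. The net effect is to transfer one unit of load from $u$ to $v$, which lowers the cost and contradicts the optimality of $M$.

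*The count.* Let $Q=\{t\in\mathcal T_{cs}:p(t)\in R\}$. Then
$$|Q|\le\sum_{h\in R\cap H}d(h),\qquad\quad \sum_{t\in Q}\frac1{\ell(p(t))}\ge|R\cap H|. \tag{3}$$
The first inequality holds because no arc leaves $R$, so $N$ maps $Q$ into $R\cap H$. For the second, each $h\in R\cap H$ has positive load by (2) and holds only true copies, so her tasks contribute exactly $1$ to the sum.

By (2), the quantity $1-\lambda/\ell(p(t))$ is nonnegative on $Q$ and nonpositive on $\mathcal T_{cs}\setminus Q$. Using (1), then this observation, then (3), we get
$$
\begin{aligned}
|S|-k\lambda
&\le \sum_{t\in S}\Bigl(1-\frac{\lambda}{\ell(p(t))}\Bigr)
\le \sum_{t\in Q}\Bigl(1-\frac{\lambda}{\ell(p(t))}\Bigr)\\
&\le \sum_{h\in R\cap H}\bigl(d(h)-\lambda\bigr)
\le \sum_{i=1}^k(d_i-\lambda).
\end{aligned}
$$
The last step holds because $d_i-\lambda$ is nonnegative for $i\le k$ and nonpositive for $i>k$. Adding $k\lambda$ gives $|S|\le\sum_{i=1}^k d_i$. $\square$

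**Remark (uniqueness of the degrees).** The proof did not need the known fact that the $d_i$ are independent of the choice of $N$ [1, Lemma 7], but it also yields that fact. Let $M$ be another optimal semi-matching of $\mathcal B_H$, regard all tasks as true copies, and let $S$ consist of the tasks held by its $k$ most loaded workers. Then $\sum_{t\in S}1/\ell(p(t))\le k$, which is the only property of $S$ used above. So, for every $k$, the $k$ largest loads of $M$ sum to at most $\sum_{i\le k}d_i$. Exchanging $M$ and $N$ gives equality.

### A.2 Proof of Proposition 2

Fix a strategy and an optimal $M$. Put $c=|\mathcal T_{cs}|\le9$ and $r=\lceil c/4\rceil$.

Suppose a true copy has a holder of load greater than an integer $j$. Then every honest worker has load at least $j$, since otherwise moving that copy to her would lower the cost. Counting true copies gives $c\ge4j+1$, whether the holder is honest or adversarial. Hence every holder of a true copy has load at most $r$. The same bound follows for every holder of the false copy of an affected task.

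If $c\le4$, then $r\le1$, so at most two tasks are affected. If $c\ge5$, one adversary holds at least $\lceil c/2\rceil>r$ false copies. The false copies of all affected tasks are then held by the other adversary, and there are at most $r$ of them.

The only remaining case is $c=9$ with three affected tasks. Here one adversary holds their three false copies and nothing else. The other holds the remaining six false copies, and hence no true copy. The true copies of the affected tasks therefore have honest holders of load $3$. Taking $j=2$ above shows that the honest loads are $(3,2,2,2)$, so a single worker holds all three. Move one of them to another honest worker. The cost is unchanged, and only the moved task remains affected. $\square$
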